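# Obliviously Fair Image Reconstruction without a Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior Sampling reconstructs images fairly for all protected groups at once, but it needs the true distribution of images, which takes exponentially many examples to learn. We show that its fairness guarantees can be obtained without learning that distribution and without assuming anything about it.

We first determine, for every class of fairness tests and up to universal constants, the smallest unfairness that a reconstruction algorithm trained on $N$ examples can guarantee. It is a Rademacher complexity of the tests, and the number of possible images plays no role. In particular, $O(V/\varepsilon^2)$ examples suffice for tests of VC dimension $V$.

We then give a single learner that is told nothing about which groups matter. It achieves Proportional Representation, its conditional version on subpopulations, Symmetric Pairwise Error, and the factor-two accuracy guarantee of Posterior Sampling. These hold simultaneously for all groups recognized by neural networks of any architecture, with a relative error that depends on the size and complexity of the group. The learner fits a prior to a batch containing the user's measurement, samples from the resulting posterior, and averages over batches.

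## 1 Introduction

A super-resolution system must invent the details that a blurry photograph has lost, and it can change the apparent race or gender of the subject in doing so. Jalal et al. (2021a) formalized this concern. For an image $x^*$, measurement $y$, reconstruction $\hat x$ and groups $c,c'$, they proposed Proportional Representation, Conditional Proportional Representation and Symmetric Pairwise Error:

$$\Pr(\hat x\in c)=\Pr(x^*\in c),\tag{PR}$$
$$\Pr(\hat x\in c\mid y)=\Pr(x^*\in c\mid y),\tag{CPR}$$
$$\Pr(\hat x\in c,\ x^*\in c')=\Pr(\hat x\in c',\ x^*\in c).\tag{SPE}$$

Since any list of protected groups can be disputed, they asked for these properties *obliviously*, meaning for all groups at once. Posterior Sampling achieves all three. However, it must be run with the true prior. The theory gives no guarantee when the learned model is far from the population in total variation, and in general this cannot be avoided. How much oblivious fairness can be obtained from data alone?

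Without measurements the question is easy. Replaying a random training image represents every group in a class of VC dimension $V$ to within $O(\sqrt{V/N})$. In reconstruction, replay is unavailable, because typically no training image agrees with a new user's measurement. The algorithm must produce unseen images, and two groups that coincide on the training set may differ completely on those images.

There are two known ways around this. One runs an online algorithm over the groups, and pays for their Littlestone dimension or the logarithm of their number. The other covers the groups on every image that might be output, and pays for the number of bits in an image. For linear threshold groups on $d$-bit images, both cost order $d^2$ (Maass & Turán, 1994), although $V=d+1$. For general classes, neither cost is bounded by any function of $V$. We show that both costs are unnecessary.

**Problem Setting.** Let $\mathcal X$ be a finite set of images and $\mathcal Y$ a countable set of measurements. No upper bound below depends on their sizes. Each $y$ has a nonempty set $\mathcal X_y\subseteq\mathcal X$ of consistent images. This is the preimage of $y$ for downsampling or inpainting, and may be all of $\mathcal X$ for noisy measurements. Put $\mathcal Z=\{(y,x):x\in\mathcal X_y\}$.

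The *population* is an arbitrary unknown distribution $P$ of $(y,x^*)$ on $\mathcal Z$. A *reconstruction algorithm* $K$ draws $\hat x\in\mathcal X_y$ from $K(\cdot\mid y)$, and $P_K$ denotes the law of $(y,\hat x)$. A *learner* builds $K$ from $N$ independent examples from $P$, which carry no group labels. Fairness is measured on a new user, with the training set held fixed.

**Our Contributions: Sample Complexity.** For every class of tests on $\mathcal Z$, we characterize the minimax unfairness up to constants (Theorem 2.4). The upper bound comes from a general reduction (Theorem 3.3): in any convex distance, a learner can bring $P_K$ as close to $P$ as an empirical distribution is guaranteed to be, up to constants. In this sense conditional generation needs no more data than replaying the training set.

**Our Contributions: Obliviousness.** A uniform guarantee for all subsets of images needs exponentially many examples (Corollary 2.5). We therefore let each group pay for its own complexity. One learner guarantees PR, CPR on subpopulations, and SPE, with error
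$$\widetilde O\left(\sqrt{sV/N}+V/N\right)$$
on every event of probability $s$ and complexity $V$ (Theorem 3.4 and Corollary 3.5). A minority is thus protected in relative terms once the training set contains somewhat more than $V$ of its members.

**Our Contributions: Algorithms.** Our algorithms use a prior that is fitted after the user's measurement arrives. They are not efficient in general. When they are used to repair a sampler trained on biased data, the first of them runs in polynomial time given an oracle for optimizing over the tests (Corollary 3.6).

### 1.1 Related Work

Laszkiewicz et al. (2024) and Ohayon et al. (2024) develop further ways to evaluate fairness in image restoration. Gupta et al. (2024) show that Posterior Sampling is computationally intractable if one-way functions exist, and Xun et al. (2025) give an efficient sampler for log-concave priors. The last two works assume an accurate model of the prior.

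Protecting a rich class of groups goes back to Hébert-Johnson et al. (2018) and Kearns et al. (2018). Our Definition 2.1 is the no-access form of *outcome indistinguishability* (Dwork et al., 2021; 2022), with images as outcomes. The closest earlier characterization is by Hu et al. (2022). It treats binary outcomes and is tight up to factors polynomial in $1/\varepsilon$.

For large outcome spaces, online methods handle finite families of tests (Syed & Schapire, 2007; Noarov et al., 2025; Joshi et al., 2025) and tests in a reproducing kernel Hilbert space (Farina & Perdomo, 2026). We claim no novelty for bounds in terms of the logarithm of the number of tests. To our knowledge, it was not known that bounded VC dimension suffices for outcome indistinguishability independently of the outcome space. For unconditional generation, see Arora et al. (2017).

We borrow several ideas. Minimum distance fitting is classical (Yatracos, 1985), as is treating a test point symmetrically with training points (Haussler et al., 1994). Bagging and out-of-bag estimation are due to Breiman (1996). Bagging also gives optimal PAC learners (Larsen, 2023) and robust learners with sample complexity linear in the VC dimension (Montasser, 2026). Section 3.3 adapts defensive forecasting (Vovk et al., 2005), using the product weights of Cesa-Bianchi et al. (2007).

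## 2 Fairness definitions for learned reconstruction

We write $\mu f$ for the mean of $f$ under $\mu$, and $\|W\|_p=(\mathbb E|W|^p)^{1/p}$. The letter $C$ denotes a universal constant. All proofs are in Appendix A.

### 2.1 Representation with respect to a class of tests

**Definition 2.1 (Unfairness).** For a uniformly bounded class $\mathcal F$ of real functions on $\mathcal Z$, let $D_{\mathcal F}(\mu,\nu)=\sup_{f\in\mathcal F}|\mu f-\nu f|$. The unfairness of $K$ is $D_{\mathcal F}(P,P_K)$. The minimax unfairness is
$$M_N(\mathcal F)=\inf_{\text{learners}}\ \sup_P\ \mathbb E\,D_{\mathcal F}(P,P_K).$$

**Example 2.2.** The tests $\mathbf 1[x\in c]$ measure violations of PR. The tests $\mathbf 1[y\in S,\ x\in c]$ measure violations of CPR on a subpopulation $S$. If $\mathcal F$ contains all indicator functions, only Posterior Sampling has zero unfairness.

A test that depends only on $y$ cannot be failed. What matters is how the tests separate images that share a measurement.

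**Definition 2.3 (Contrast complexity).** With independent uniform signs $\xi_i$, let
$$r_n(\mathcal F)=\sup\ \mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\xi_i\big(f(y_i,x_i^+)-f(y_i,x_i^-)\big)\Big|,$$
where the outer supremum is over all $y_i\in\mathcal Y$ and $x_i^+,x_i^-\in\mathcal X_{y_i}$.

**Theorem 2.4 (The sample complexity of fair reconstruction).** *For every $\mathcal Z$, every $\mathcal F$ and every $N\ge2$,*
$$\tfrac18\,r_N(\mathcal F)\le M_N(\mathcal F)\le32\,r_N(\mathcal F).$$

For Boolean tests of VC dimension $V\ge1$, the standard bound on Rademacher averages gives $r_N\le C\sqrt{V/N}$ (Boucheron et al., 2005).

### 2.2 Limitations of exact obliviousness

**Corollary 2.5.** *Suppose a class of groups shatters $V\ge2$ images that are consistent with one measurement. For the PR tests of these groups and $N\ge2$,*
$$M_N\ge\tfrac1{32}\min\Big\{1,\sqrt{(V-1)/N}\Big\}.$$

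If a measurement leaves $b$ bits undetermined, then PR for all groups to within $1/100$ already needs $\Omega(2^b)$ examples. Any learnable form of obliviousness must therefore depend on the complexity of the group.

**Definition 2.6 (Catalog).** A catalog is a sequence $(\mathcal F_j,A_j)_{j\ge1}$. Each $\mathcal F_j$ is a class of Boolean functions on $\mathcal Z$ that contains the constant $1$ and has VC dimension at most $V_j$, where $1\le V_j<\infty$. Each $A_j$ is an arbitrary Boolean function of a measurement and two images. The *tests of level $j$* are
$$T(y,x,x')=A_j(y,x,x')\,f(y,x)\,g(y,x'),\qquad f,g\in\mathcal F_j.$$

These tests see the original and the reconstruction together, as SPE requires. A catalog can be fixed once, with no judgment about which groups are meaningful. For instance, list every pair consisting of a ReLU architecture and a Boolean circuit. Let $A_j$ be the circuit, and let $\mathcal F_j$ contain all thresholded networks of that architecture, with arbitrary real weights. For $W$ weights and $L$ layers, $V_j=O(WL\log W)$ (Bartlett et al., 2019). The list can be ordered so that $\ln j$ is at most proportional to the description length of the pair.

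To give small groups a meaningful guarantee, we write
$$s\approx_\kappa t\quad\text{when}\quad|\sqrt s-\sqrt t|\le\sqrt\kappa .$$
This implies $|s-t|\le2\sqrt{\kappa s}+\kappa$.

## 3 Batch Posterior Sampling

A batch of users is easier to treat fairly than one user, because the batch has at least one representative set of reconstructions: its true images. We first show how to turn a rule for batches into an algorithm for individuals, and then give two such rules.

For a pseudometric $D$ on distributions, let
$$\rho_p(D,m)=\sup_\mu\|D(\mu,\hat\mu_m)\|_p,$$
where $\hat\mu_m$ is the empirical distribution of $m$ independent draws from $\mu$.

### 3.1 From batches to individuals

**Definition 3.1 (Batch rule).** Let $m\le\ell$. A batch rule takes pairs $z=(z_1,\dots,z_\ell)$, with $z_t=(y_t,x_t)$. For each $t\le m$ it returns a distribution $q_t$ on $\mathcal X_{y_t}$ that does not depend on $x_t$. Its *transcript* $R(z)$ is the law of $(y_t,x_t,\hat x,\hat x')$, where $t$ is uniform in $[m]$ and $\hat x,\hat x'$ are independent draws from $q_t$.

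The *bagged algorithm* stores a pool of $\ell+m-1$ training pairs. On input $y$ it does the following.

1. Draw a uniformly random *seed*. This consists of a slot $t\in[m]$ and an assignment of distinct pool indices to the other $\ell-1$ slots.
2. Put $y$ in slot $t$, compute $q_t$, and output $\hat x\sim q_t$.

A second independent draw $\hat x'\sim q_t$, with the same seed, is called the *twin* of $\hat x$. Let $R_{\rm bag}$ be the law of $(y,x^*,\hat x,\hat x')$ for a new user. Let $\bar R$ be the average of $R(z)$ over all ordered batches with distinct pool indices.

**Lemma 3.2 (Bagging preserves batch guarantees).** *Let $p\ge1$, and let $D$ be a pseudometric on laws of quadruples such that $D^p$ is jointly convex. For every batch rule chosen independently of the pool,*
$$\|D(R_{\rm bag},\bar R)\|_p\le\rho_p(D,m).$$

The bound involves no measure of the complexity or stability of the rule.

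### 3.2 Fitting a prior to the batch

Set aside $m$ examples as a *reference sample*, with empirical distribution $\nu$. We allow the outputs to be restricted to nonempty sets $L_y\subseteq\mathcal X_y$. By default $L_y=\mathcal X_y$.

Take $\ell=m$, and let $u$ be the empirical distribution of the measurements in the batch. Choose $\gamma$ to minimize $D(\gamma,\nu)$ among the distributions
$$\gamma=\frac1m\sum_{t=1}^m\delta_{(y_t,\tilde x_t)},\qquad\tilde x_t\in L_{y_t}.$$
Any distribution on allowed pairs with marginal $u$ and no larger distance to $\nu$ may be used instead. The choice must depend only on $u$ and $\nu$. The rule is Posterior Sampling with prior $\gamma$, that is, $q_t=\gamma(\cdot\mid y_t)$.

**Theorem 3.3 (Conditioning costs only a constant factor).** *Let $p\ge1$, and let $D$ be a pseudometric on distributions over $\mathcal Z$ such that $D^p$ is jointly convex. The bagged algorithm $K$ uses $3m-1$ examples, outputs only allowed images, and for every $P$ satisfies*
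$$\|D(P,P_K)\|_p\le\mathrm{OPT}+4\rho_p(D,m).$$
*Here $\mathrm{OPT}$ is the infimum of $D(P,P_{K'})$ over all algorithms $K'$ with allowed outputs. It is zero when $L_y=\mathcal X_y$.*

The theorem covers every $D_{\mathcal F}$, including bounded Wasserstein-1 distances and maximum mean discrepancies. High-probability bounds follow from Markov's inequality with $p=\max\{1,\ln(1/\delta)\}$.

### 3.3 Oblivious fairness and symmetric errors

Theorem 3.3 controls the law of $(y,\hat x)$. SPE concerns the joint law of $x^*$ and $\hat x$, for which the reference sample provides no target. Our main theorem controls this joint law too.

**Theorem 3.4 (Oblivious fairness without a prior).** *For every catalog, $N\ge4$ and $\delta\in(0,1/2]$, there is a learner with the following property. For every population $P$, with probability at least $1-\delta$ over the $N$ examples, every level $j$ and every test $T$ of that level satisfy*
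$$\Pr\big(T(y,x^*,\hat x)=1\big)\ \approx_{\kappa_j}\ \Pr\big(T(y,\hat x',\hat x)=1\big),\qquad\kappa_j=C\,\frac{V_j\ln N+\ln(j/\delta)}N .$$

For each seed, $\hat x$ is an exact posterior sample for the population in which $\hat x'$ is the true image. The theorem says that the catalog cannot distinguish the real population from a mixture of these.

**Corollary 3.5.** *Suppose the event of Theorem 3.4 holds. Fix a level with $A_j\equiv1$ and write $\kappa=\kappa_j$. Each statement below holds whenever the indicated events on $\mathcal Z$ belong to $\mathcal F_j$.*

1. ***PR and CPR.*** *For $\{y\in S,\ x\in c\}$,*
$$\Pr(y\in S,\ \hat x\in c)\approx_\kappa\Pr(y\in S,\ x^*\in c).$$
2. ***SPE.*** *For $\{x\in c\}$ and $\{x\in c'\}$,*
$$\Pr(\hat x\in c,\ x^*\in c')\approx_{4\kappa}\Pr(\hat x\in c',\ x^*\in c).$$
3. ***Accuracy.*** *Let $d$ be a metric and $\phi$ an estimator. For $\{d(x,\phi(y))>r\}$, of probability $\beta$ under $P$,*
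$$\Pr\big(d(x^*,\hat x)>2r\big)\le2\beta+2\sqrt{\beta\kappa}+\kappa.$$
4. ***Recognizable groups are preserved.*** *Let $\phi$ be a binary classifier. For $\{x\in c\}$, $\{x\notin c\}$ and $\{\phi(y)\ne\mathbf 1[x\in c]\}$, the last of probability $\beta$ under $P$,*
$$\Pr(x^*\in c,\ \hat x\notin c)\le\beta+C\big(\sqrt{\beta\kappa}+\kappa\big).$$

Part 3 recovers, against competitors in the catalog, the factor-two guarantee of exact Posterior Sampling (Jalal et al., 2021b).

We now describe the learner. Set
$$m=\lfloor N/4\rfloor,\qquad\ell=2m,\qquad p=\ln\frac2\delta,\qquad k_j=\frac{2V_j\ln(4m+1)+2\ln(j+1)+2p+3}{m}.$$
Then $k_j\le C(V_j\ln N+\ln(j/\delta))/N$. The theorem is trivial at levels with $k_j>1$, so we keep only the finitely many others. The reference sample and the pool use $4m-1$ examples in total.

**A penalty for novelty.** In each $\mathcal F_j$, choose one representative for each pattern of values on the reference sample. Write $f^\circ$ for the representative of $f$. By Sauer's lemma there are at most $(m+1)^{V_j}$ representatives. Define
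$$U(\gamma)=\max_j\ \sup_{f\in\mathcal F_j}\frac{\gamma(f\ne f^\circ)}{k_j}.$$
This convex function is large when $\gamma$ separates tests that the reference sample does not.

**Bets against the algorithm.** For a test $T$, a pair $z=(y,x)$ and a distribution $q$ on $\mathcal X_y$, let
$$a_T(z,q)=\mathbb E\,T(y,x,x'),\qquad b_T(z,q)=\mathbb E\,T(y,x'',x'),\qquad h_T=a_T-b_T,$$
where $x',x''$ are independent draws from $q$.

A *bet* $e$ consists of a level $j$, two representatives at that level, and a stake $\eta_e\in\{\pm2^{-1},\dots,\pm2^{-m}\}$. The representatives define a test $T_e$. The bet has initial capital
$$\pi_e=\big[4m(j+1)^2(m+1)^{2V_j}\big]^{-1}.$$
These capitals sum to at most $1/2$. With $\pi_0=1-\sum_e\pi_e$, the wealth before slot $t$ is
$$\Phi_t=\pi_0+\sum_ew_{e,t},\qquad w_{e,t}=\pi_e\prod_{i<t}\big(1+\eta_eh_{T_e}(z_i,q_i)\big).$$
Thus $\Phi_1=1$ and $\Phi_t\ge1/2$. Moreover,
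$$\Phi_{t+1}=\Phi_t\big(1+G_t(z_t,q_t)\big),\qquad G_t=\Phi_t^{-1}\sum_ew_{e,t}\,\eta_e\,h_{T_e}.$$

**The rule.** At slot $t\le m$, let $u_t$ be the empirical distribution of the remaining measurements $y_t,\dots,y_{2m}$. Let $\mathcal C_t$ be the polytope of distributions on $\mathcal Z$ with marginal $u_t$. Choose a prior $\gamma_t\in\mathcal C_t$ such that
$$\mathbb E_{(y,x)\sim\mu}\,G_t\big((y,x),\gamma_t(\cdot\mid y)\big)\le\frac pm\big(U(\mu)-U(\gamma_t)\big)\quad\text{for all }\mu\in\mathcal C_t.\tag{1}$$
We show in the appendix that such a prior exists. The choice must depend only on $G_t$, $u_t$ and $U$. Set $q_t=\gamma_t(\cdot\mid y_t)$. The learner returns the bagged algorithm for this rule.

Condition (1) says that the bets can profit only if the hidden images are more novel than the prior. The hidden images come from $P$, so they are unlikely to be very novel.

### 3.4 Repairing a biased sampler

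Suppose we can sample from the posterior of a distribution $Q$ on $\mathcal Z$ with $P\le\Lambda Q$ pointwise. This models a dataset in which unknown groups are underrepresented by a factor of up to $\Lambda$.

**Corollary 3.6.** *Let $\mathcal F$ be Boolean with VC dimension $V\ge1$, and assume an oracle that maximizes $\sum_iw_if(z_i)$ over $f\in\mathcal F$ for given signed weights. From $N=O((V+\ln(1/\delta))/\varepsilon^2)$ examples, one obtains with probability at least $1-\delta$ an algorithm with unfairness at most $\varepsilon$. It outputs one of $O(\Lambda/\varepsilon)$ draws from $Q(\cdot\mid y)$. Each reconstruction takes $\mathrm{poly}(N,\Lambda/\varepsilon)$ operations, including calls to the sampler and the oracle.*

## 4 Limitations

Our results concern sample complexity, and we report no experiments. Outside Corollary 3.6, the algorithms optimize over all consistent images, and (1) is a fixed-point problem.

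The training examples must come from the population being served. Events of probability below $\kappa_j$ receive only an additive guarantee. An observer whose complexity exceeds $N$ may easily recognize the reconstructions as artificial. As with Posterior Sampling, we equalize the numbers of errors between groups, so a minority can still have a higher error rate.

Two mathematical gaps remain. In its dependence on $V_j$ and $N$, Theorem 3.4 matches Corollary 2.5 only up to a factor $\sqrt{\ln N}$. Also, the real-parameter parts of our tests examine the two images separately. We do not know whether the theorem extends to every VC class of functions of $(y,x,x')$.

## 5 Conclusion

The amount of data needed for fair reconstruction is determined by the complexity of the tests, however complicated the images are. One learner gives every group a guarantee according to its own size and complexity, without being told which groups matter.

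The proofs use no structure of images. They apply equally to text completion and other forms of conditional generation over a finite output space. The main remaining question is when a prior can be fitted to a batch efficiently.

## A Proofs

### A.1 Proof of Lemma 3.2

Fix a seed $s$. Let $K_s$ be the algorithm with this seed, and let $R_s$ be the resulting law of $(y,x^*,\hat x,\hat x')$. Both are determined by the $\ell-1$ pool elements that $s$ uses. Define
$$O_s=\frac1m\sum_{i\text{ unused by }s}\delta_{(y_i,x_i)}\otimes K_s(\cdot\mid y_i)\otimes K_s(\cdot\mid y_i).$$

Conditionally on the used elements, the $m$ unused elements are independent draws from $P$. Attach two independent draws from $K_s(\cdot\mid y_i)$ to each of them. This gives $m$ independent draws from $R_s$, whose empirical distribution has mean $O_s$ given the pool. Jensen's inequality yields
$$\mathbb E\,D(R_s,O_s)^p\le\rho_p(D,m)^p.$$

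Now average over seeds. The average of $R_s$ is $R_{\rm bag}$. Choosing a uniform seed and then a uniform unused index for the empty slot is the same as choosing a uniform slot $t\in[m]$ and an independent uniform ordered batch. Since $q_t$ does not depend on $x_t$, the distribution $K_s(\cdot\mid y_i)$ is the $q_t$ of that batch. So the average of $O_s$ is exactly $\bar R$.

By joint convexity, $D(R_{\rm bag},\bar R)^p$ is at most the average of $D(R_s,O_s)^p$. Taking expectations completes the proof. ∎

### A.2 Proof of Theorem 3.3

Write $\rho=\rho_p(D,m)$, and fix an algorithm $K'$ with allowed outputs. For an independent batch from $P$, draw $\tilde x_t\sim K'(\cdot\mid y_t)$, and let $\gamma'$ be the empirical distribution of the pairs $(y_t,\tilde x_t)$. This is a candidate in the minimization, so
$$D(\gamma,P)\le D(\gamma',\nu)+D(\nu,P)\le D(\gamma',P_{K'})+D(P_{K'},P)+2D(\nu,P).$$
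The pairs $(y_t,\tilde x_t)$ are independent draws from $P_{K'}$. Taking norms and then the infimum over $K'$ gives
$$\|D(\gamma,P)\|_p\le\mathrm{OPT}+3\rho.$$

The $(y,\hat x)$-marginal of the transcript is $\frac1m\sum_t\delta_{y_t}\otimes\gamma(\cdot\mid y_t)=\gamma$, because $\gamma$ has marginal $u$. Let $\bar\gamma$ be the corresponding marginal of $\bar R$. Every ordered batch from the pool has law $P^m$, so convexity gives the same bound for $\|D(\bar\gamma,P)\|_p$.

Finally, apply Lemma 3.2 conditionally on the reference sample, using the distance $D$ between $(y,\hat x)$-marginals. It gives $\|D(P_K,\bar\gamma)\|_p\le\rho$. The triangle inequality completes the proof. ∎

### A.3 Proofs of Theorem 2.4 and Corollary 2.5

Appending a triple with $x^+=x^-$ shows that $nr_n$ is nondecreasing in $n$.

*Upper bound.* Fix an image $x_0(y)\in\mathcal X_y$ for each $y$. Let $\mathcal F_0$ consist of the functions $f(y,x)-f(y,x_0(y))$ with $f\in\mathcal F$. Since $P$ and $P_K$ have the same marginal on $\mathcal Y$,
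$$D_{\mathcal F}(P,P_K)=D_{\mathcal F_0}(P,P_K).$$
Symmetrization gives $\rho_1(D_{\mathcal F_0},m)\le2r_m$. Take $m=\lfloor(N+1)/3\rfloor\ge N/4$. Theorem 3.3 then gives $M_N\le8r_m\le32r_N$.

*Lower bound.* Fix $n=2N$ triples $(y_i,x_i^+,x_i^-)$. Let $v_i$ be the vector $(f(y_i,x_i^+)-f(y_i,x_i^-))_{f\in\mathcal F}$, equipped with the supremum norm. For uniform signs $\xi$, let the population $P_\xi$ pick $i\in[n]$ uniformly and return $(y_i,x_i^{\xi_i})$. Its vector of test means is a fixed vector plus $\frac1{2n}\sum_i\xi_iv_i$. Its marginal on $\mathcal Y$ does not depend on $\xi$.

Condition on the indices drawn in training, their signs, and the learner's randomness. This fixes $P_K$. The signs on the set $I$ of undrawn indices remain independent and uniform. For a symmetric random vector $W$ and a fixed vector $w$, we have $\mathbb E\|w+W\|\ge\mathbb E\|W\|$. The average unfairness is therefore at least
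$$\mathbb E\Big\|\frac1{2n}\sum_{i\in I}\xi_iv_i\Big\|\ \ge\ \Big(1-\frac1n\Big)^N\mathbb E\Big\|\frac1{2n}\sum_{i=1}^n\xi_iv_i\Big\|.$$
The inequality is Jensen's over $I$, which is independent of $\xi$. Since $(1-1/n)^N\ge1/2$, taking the supremum over triples gives $M_N\ge r_{2N}/4\ge r_N/8$. ∎

*The corollary.* Put $v=\min\{V-1,N\}$, and take shattered images $x_0,\dots,x_v\in\mathcal X_y$. Use each triple $(y,x_i,x_0)$, for $1\le i\le v$, exactly $\lfloor N/v\rfloor$ times, and pad with $(y,x_0,x_0)$. Let $S_i$ be the sum of the signs attached to $x_i$.

Some group excludes $x_0$ and contains exactly those $x_i$ with $S_i>0$. Another does the same for $S_i<0$. By Khintchine's inequality,
$$Nr_N\ge\frac12\sum_{i=1}^v\mathbb E|S_i|\ge\frac v2\sqrt{\frac{\lfloor N/v\rfloor}2}\ge\frac{\sqrt{vN}}4 .$$
Now apply Theorem 2.4. ∎

### A.4 Proof of Theorem 3.4

We use two published results.

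*Ky Fan's inequality* (Fan, 1972). Let $\mathcal C$ be a nonempty compact convex subset of a Euclidean space. Suppose $\Psi:\mathcal C\times\mathcal C\to\mathbb R$ is concave in its first argument, continuous in its second, and zero on the diagonal. Then some $\gamma\in\mathcal C$ satisfies $\Psi(\mu,\gamma)\le0$ for all $\mu\in\mathcal C$.

*The relative deviation bounds of Vapnik and Chervonenkis* (Boucheron et al., 2005, Theorem 5.1). If a Boolean class has at most $S$ patterns on any $2n$ points, then for $t>0$ each of the events
$$\sup_g\frac{\mu g-\hat\mu_ng}{\sqrt{\mu g}}>t\qquad\text{and}\qquad\sup_g\frac{\hat\mu_ng-\mu g}{\sqrt{\hat\mu_ng}}>t$$
has probability at most $4Se^{-nt^2/4}$.

**Lemma A.1.** *Let $\mathcal E_j$ be Boolean classes on a countable set, with at most $2(n+1)^{2V_j}$ patterns on any $n$ points. Define*
$$H(\mu,\mu')=\sup_j\ \sup_{g\in\mathcal E_j}\frac{|\sqrt{\mu g}-\sqrt{\mu'g}|}{\sqrt{k_j}}.$$
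*Then $H$ is a pseudometric, $H^{2p}$ is jointly convex, and $\rho_{2p}(H,n)\le3$ for $m\le n\le2m$.*

*Proof.* The triangle inequality is immediate. Convexity holds because $(\sqrt a-\sqrt b)^2=a+b-2\sqrt{ab}$ is jointly convex and $p\ge1$.

We have $|\sqrt a-\sqrt b|\le|a-b|/\sqrt{\max\{a,b\}}$. Apply the relative deviation bounds with $t=2s\sqrt{k_j}$ for $s\ge1$. By the definition of $k_j$,
$$\Pr\big(H(\mu,\hat\mu_n)>2s\big)\le\sum_j16(4m+1)^{2V_j}e^{-s^2mk_j}\le16e^{-3}\sum_j\frac{e^{-2ps^2}}{(j+1)^2}\le e^{-2ps^2}.$$
With $r=2p\ge2$, it follows that
$$\mathbb E(H/2)^r\le1+\int_1^\infty rs^{r-1}e^{-rs^2}\,ds\le1+\int_1^\infty re^{-rs}\,ds\le2.$$
Hence $\|H\|_r\le2\sqrt2<3$. ∎

**Step 1: the rule is well defined.** On $\mathcal C_t\times\mathcal C_t$, set
$$\Psi(\mu,\gamma)=\mathbb E_{(y,x)\sim\mu}\,G_t\big((y,x),\gamma(\cdot\mid y)\big)+\frac pm\big(U(\gamma)-U(\mu)\big).$$
All members of $\mathcal C_t$ are supported on one finite set, so $U$ is a maximum of finitely many linear functions there. The conditional distributions $\gamma(\cdot\mid y)$ are linear in $\gamma$, because the marginal is fixed. Thus $\Psi$ is concave in $\mu$ and continuous in $\gamma$.

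It is zero on the diagonal because $\mathbb E_{x\sim q}\,h_T((y,x),q)=0$ for every $T$, $y$ and $q$. Ky Fan's inequality gives a prior satisfying (1).

The resulting $q_t$ depends only on the reference sample, the measurements and $x_1,\dots,x_{t-1}$, so this is a batch rule. By induction on $t$, it also has the following symmetry:
$$\gamma_t\text{ is unchanged by any permutation of the slots }t,\dots,2m.\tag{2}$$

**Step 2: wealth and novelty are both small.** Let $z\sim P^{2m}$, and let $\mu_t\in\mathcal C_t$ be the empirical distribution of $z_t,\dots,z_{2m}$. Let $\mathcal I_t$ be the $\sigma$-field generated by the reference sample, $z_1,\dots,z_{t-1}$ and $\mu_t$. These $\sigma$-fields increase, since $z_t$ and $\mu_{t+1}$ determine $\mu_t$.

The quantities $\Phi_t$, $G_t$ and $\gamma_t$ are $\mathcal I_t$-measurable. By exchangeability, the conditional law of $z_t$ given $\mathcal I_t$ is $\mu_t$. Taking $\mu=\mu_t$ in (1) gives
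$$\mathbb E[\Phi_{t+1}\mid\mathcal I_t]\le\Phi_t\exp\Big(\frac pm\big(U(\mu_t)-U(\gamma_t)\big)\Big).$$
Consequently the variable
$$\Xi=\ln\Phi_{m+1}+\frac pm\sum_{t=1}^m\big(U(\gamma_t)-U(\mu_t)\big)$$
satisfies $\mathbb Ee^\Xi\le1$. Hence $\Pr(\Xi>s)\le e^{-s}$, and $\|\max\{\Xi,0\}\|_p\le\Gamma(p+1)^{1/p}\le p$.

Next apply Lemma A.1 to $\mathcal E_j=\{\mathbf 1[f\ne f']:f,f'\in\mathcal F_j\}$. Since $\nu(f\ne f^\circ)=0$, we have $U(\mu_t)\le H(\mu_t,\nu)^2$. Both $\mu_t$ and $\nu$ are empirical distributions of between $m$ and $2m$ draws from $P$. The triangle inequality through $P$ gives $\|U(\mu_t)\|_p\le36$.

Define
$$B(z)=\frac{\ln(2\Phi_{m+1})}p+\frac1m\sum_{t=1}^m\big(U(\gamma_t)+U(\mu_t)\big)=\frac{\ln2+\Xi}p+\frac2m\sum_{t=1}^mU(\mu_t).$$
Every term in the first expression is nonnegative, because $\Phi_{m+1}\ge1/2$. The second expression shows that $\|B\|_p\le74$.

Let $\bar B$ be the average of $B(z)$ over all ordered batches from the pool. Each batch has law $P^{2m}$, so $\|\bar B\|_p\le74$. By Markov's inequality,
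$$\Pr(\bar B>74e)\le e^{-p}=\delta/2.\tag{3}$$

Steps 3 and 4 hold for every training set. For a test $T$, let $a(T)$ and $b(T)$ be the means of $T(y,x^*,\hat x)$ and $T(y,\hat x',\hat x)$ under $\bar R$. Equivalently, they are the averages of $a_T(z_t,q_t)$ and $b_T(z_t,q_t)$ over slots $t\le m$ and batches.

**Step 3: the representatives pass.** Let $T^\circ$ be a test of level $j$ built from two representatives, and let $e$ be a bet on it with stake $\eta$. We have $w_{e,m+1}\le\Phi_{m+1}$. Take logarithms, and use $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$ together with $h_T^2\le a_T+b_T$. This gives
$$\eta\sum_{t\le m}h_{T^\circ}(z_t,q_t)-\eta^2\sum_{t\le m}(a_{T^\circ}+b_{T^\circ})(z_t,q_t)\le\ln\Phi_{m+1}+\ln\frac1{\pi_e}\le\big(B(z)+2\big)mk_j.$$
The last step uses $\ln\Phi_{m+1}\le pB(z)$, $p\le mk_j$ and $\ln(1/\pi_e)\le2mk_j$.

The set of bets is the same for all batches, so we may average over batches. With $a=a(T^\circ)$ and $b=b(T^\circ)$, every stake $\eta$ satisfies
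$$\eta(a-b)-\eta^2(a+b)\le(\bar B+2)k_j.\tag{4}$$

Suppose $a+b>0$, and put $\theta=|a-b|/(a+b)\le1$. If $\theta\ge2^{1-m}$, some stake has the sign of $a-b$ and magnitude in $[\theta/4,\theta/2]$. For this stake, the left side of (4) is at least $\frac3{16}\theta^2(a+b)$. If $\theta<2^{1-m}$, then $\theta^2(a+b)\le8\cdot4^{-m}\le k_j$. Since $(\sqrt a-\sqrt b)^2\le\theta^2(a+b)$, in all cases
$$\big(\sqrt{a(T^\circ)}-\sqrt{b(T^\circ)}\big)^2\le6(\bar B+2)k_j.\tag{5}$$

**Step 4: all tests pass on the pool.** Fix $t\le m$, and average over permutations of the slots $t,\dots,2m$. The average of $\delta_{z_t}$ is $\mu_t$. By (2), the average of $\delta_{y_t}\otimes q_t$ is $\gamma_t$.

It follows that the $(y,x^*)$-marginal of $\bar R$ is the average of $\mu_t$ over slots and batches. Likewise, its $(y,\hat x)$- and $(y,\hat x')$-marginals are both the average of $\gamma_t$. By the definitions of $U$ and $B$, each of these marginals gives the event $\{f\ne f^\circ\}$ probability at most $\bar Bk_j$, simultaneously for all $j$ and all $f\in\mathcal F_j$.

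Let $T$ be any test of level $j$, built from $f$ and $g$, and let $T^\circ$ be built from $f^\circ$ and $g^\circ$. Then $|a(T)-a(T^\circ)|$ and $|b(T)-b(T^\circ)|$ are at most $2\bar Bk_j$. Using $|\sqrt s-\sqrt t|\le\sqrt{|s-t|}$ and (5),
$$\big|\sqrt{a(T)}-\sqrt{b(T)}\big|\le\Big(\sqrt{6(\bar B+2)}+2\sqrt{2\bar B}\Big)\sqrt{k_j}.\tag{6}$$

**Step 5: all tests pass on the population.** Apply Lemma A.1 again, this time on quadruples. Let $\mathcal E_j$ consist of the functions $T(y,x^*,\hat x)$ and $T(y,\hat x',\hat x)$ for all tests $T$ of level $j$. Since $A_j$ is fixed, Sauer's lemma bounds the number of patterns on $n$ points by $2(n+1)^{2V_j}$.

Lemma 3.2, applied conditionally on the reference sample, gives $\|H(R_{\rm bag},\bar R)\|_{2p}\le3$. Thus $H(R_{\rm bag},\bar R)\le3e$ except with probability $e^{-2p}\le\delta/2$. On this event, replacing $\bar R$ by $R_{\rm bag}$ changes each square root on the left of (6) by at most $3e\sqrt{k_j}$.

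Together with (3), this shows that with probability at least $1-\delta$, all levels $j$ and all their tests $T$ satisfy
$$\Big|\sqrt{\Pr(T(y,x^*,\hat x)=1)}-\sqrt{\Pr(T(y,\hat x',\hat x)=1)}\Big|\le C\sqrt{k_j}.$$
This proves the theorem. ∎

### A.5 Proof of Corollary 3.5

Taking $g=1$ in Theorem 3.4 gives $Pf\approx_\kappa P_Kf$ for every $f\in\mathcal F_j$. This proves part 1.

For part 2, use the theorem twice, together with the exchangeability of $\hat x$ and $\hat x'$:
$$\Pr(x^*\in c',\hat x\in c)\approx_\kappa\Pr(\hat x'\in c',\hat x\in c)=\Pr(\hat x'\in c,\hat x\in c')\approx_\kappa\Pr(x^*\in c,\hat x\in c').$$

For part 3, if $d(x^*,\hat x)>2r$, then $x^*$ or $\hat x$ is farther than $r$ from $\phi(y)$. The first event has probability $\beta$. The second has probability at most $(\sqrt\beta+\sqrt\kappa)^2$.

For part 4, let $s=\Pr(x^*\in c,\hat x\notin c)$ and $t=\Pr(x^*\notin c,\hat x\in c)$. If exactly one of the two images lies in $c$, then $\phi(y)$ misclassifies one of them. Hence $s+t\le\beta+(\sqrt\beta+\sqrt\kappa)^2$, and so $\min\{s,t\}\le(\sqrt\beta+\sqrt\kappa)^2$. Part 2 gives $|\sqrt s-\sqrt t|\le2\sqrt\kappa$. Therefore $\sqrt s\le\sqrt\beta+3\sqrt\kappa$. ∎

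### A.6 Proof of Corollary 3.6

Append to each measurement a list of $k=\lceil2e\Lambda/\varepsilon\rceil$ independent draws from $Q(\cdot\mid y)$. Let this list be the allowed set, and let the tests ignore it.

To bound $\mathrm{OPT}$, consider an algorithm that knows $P$ and $Q$. It scans the list and accepts an entry $x$ with probability $P(y,x)/(\Lambda Q(y,x))$. It returns the first accepted entry, or the first entry if none is accepted. Each entry is accepted with probability $\alpha(y)=P(y)/(\Lambda Q(y))$, and the first accepted entry has law $P(\cdot\mid y)$. Hence
$$\mathrm{OPT}\le\mathbb E\,(1-\alpha(y))^k\le\mathbb E\,\frac1{k\alpha(y)}\le\frac\Lambda k\le\frac\varepsilon{2e}.$$

The VC bound on Rademacher averages and McDiarmid's inequality give $\rho_p(D_{\mathcal F},m)\le C\sqrt{(V+p)/m}$. Take $p=\max\{1,\ln(1/\delta)\}$, and choose $m=O((V+p)/\varepsilon^2)$ so that $4\rho_p\le\varepsilon/(2e)$. By Theorem 3.3 and Markov's inequality, the unfairness exceeds $\varepsilon$ with probability at most $e^{-p}\le\delta$.

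It remains to fit the prior. Minimize $\tau$ over distributions $\gamma$ on allowed pairs with marginal $u$, subject to $|\gamma f-\nu f|\le\tau$ for all $f\in\mathcal F$. This is a linear program with at most $mk+1$ variables, and its coefficients have $O(\log m)$ bits. Two oracle calls, with weights $\pm(\gamma-\nu)$, find a violated test if there is one. The ellipsoid method therefore solves the program in oracle-polynomial time (Grötschel et al., 1988). Sorting the batch first makes the solution depend only on $u$ and $\nu$, as Section 3.2 requires. ∎
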